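# A Short Proof That QoS Partition with Discrete Cost Functions Has a Fully Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*—A connection with an end-to-end delay bound must buy a delay guarantee on every link it uses. Raz and Shavitt proved that when each link offers a finite list of guarantees, the problem of finding the cheapest choice on a given path or multicast tree has a fully polynomial approximation scheme. We derive their theorem from two short lemmas. We pay with a fixed number of identical coins and find the smallest coin value that suffices. No preliminary estimate of the optimum is needed, and a branching node is handled by merging sorted lists. For $n$ links, $m$ guarantees in all, and $0<\epsilon\le1$, the algorithm takes $O((mn/\epsilon)\log(m/\epsilon))$ arithmetic operations, compared with the original $O(mn^4\log m/\epsilon^2)$ for trees. The same argument applies to unicast routing with discrete cost functions.**

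***Index Terms*—Approximation algorithms, dynamic programming, multicast, quality of service (QoS), scaling.**

## I. Introduction

A NETWORK that supports quality of service (QoS) may sell several service levels on each link, each with its own delay and cost. An application such as a video conference cares only about the total delay from the source to each receiver. The QoS partition problem asks for the cheapest selection of levels that meets this end-to-end requirement on a given path or multicast tree.

Raz and Shavitt [13] showed that the problem is NP-hard. Their main result is that a solution of cost at most $1+\epsilon$ times the optimum can be found in $O(mn^4\log m/\epsilon^2)$ time on trees, and in $O(mn^3\log m/\epsilon)$ time on paths [13, Theorems 5 and 3]. Here $n$ counts the links and $m$ the levels. Their proof converts costs into savings, makes the tree binary, and approximates the maximum saving by a scaled dynamic program. A good saving need not give a good cost, so the computation is repeated while expensive levels are discarded.

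Later schemes work with costs directly. Lorenz, Orda, Raz, and Shavitt [10] treat general integer cost functions by sampling and scaling, after computing bounds on the optimum. Orda and Sprintson [12] use divide and conquer. Halman, Li, and Simchi-Levi [3] carry approximate cost functions through series and parallel reductions, which covers trees once their leaves are identified. For the related problem of layer assignment on a tree, Hu, Li, and Alpert [7] combine a linear-time dynamic program for bounded costs with oracle queries.

The simplest earlier approach known to us is that of Lorenz and Raz [11] for restricted shortest paths, which refines Hassin's scheme [4] and has its counterpart for trees in [10]. It has two stages. The first solves an auxiliary bottleneck problem to bracket the optimum within a factor of $n$, and may then narrow the bracket by approximate tests. The second derives a rounding unit and a table length from the bracket, and solves the rounded problem. Holzmüller's simplified scheme [6] also begins with such an estimate. So does the recent scheme of Bringmann, Fischer, and Nakos [2, Section 5] for minimum-cost multiple-choice knapsack, which is the path case of our problem.

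This paper gives a proof with a single stage. Take $B=n+\lceil n/\epsilon\rceil$ coins of a common value $\theta$, pay every link in whole coins, and find the least $\theta$ for which the coins buy a feasible solution. At most one coin per link is wasted, so this solution is nearly optimal. The least $\theta$ is an input cost divided by an integer between $1$ and $B$, so one binary search finds it. The proof needs no auxiliary optimization problem, no bracket, no binary tree, and no analysis of errors propagating through a recursion.

The tools are classical. Rounding followed by dynamic programming goes back to Ibarra and Kim [9]. Tests with a fixed rounded budget, and the loss of one unit per link, appear in [4], [11], and [6]. Searching a finite list of thresholds is standard for bottleneck problems [5]. Adjusting a divisor until rounded-up shares fit a fixed total is Adams's method of apportionment [1]. Our step at a branching node is a minimax resource allocation [8], and a form of the list merging of Stockmeyer [14] and van Ginneken [15]. Our contribution is the observation that minimizing the rounding unit exactly, with the table length fixed, does the work of both stages. We have not seen this argument elsewhere. None of the cited results is used in the proofs.

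Section II defines the problem. Section III solves it exactly for a fixed number of coins, and Section IV chooses the coin value and completes the proof of the main theorem. Sections V and VI reuse the argument for routing and for monotone cost functions that are not given as lists.

## II. Model

We are given a rooted tree $\boldsymbol T$ with $n\ge1$ links, directed away from the root, and a delay bound $D$. Each link $e$ has a finite nonempty set $S_e$ of *levels*. A level is a pair $(d,c)$ of nonnegative rationals, its delay and its cost. We write $m=\sum_e|S_e|$, so that $m\ge n$, and assume $m\ge2$. Neither convexity nor monotonicity is assumed.

*Definition 1:* (The QoS partition problem.) A *partition* selects one level on every link. Its *cost* is the sum of the selected costs. Its *delay* is the largest sum of selected delays on a path from the root to a leaf. It is *feasible* if its delay is at most $D$. The goal is a feasible partition of minimum cost, and this cost is denoted by $C_{opt}$.

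Unicast is the case in which $\boldsymbol T$ is a path. An *$\epsilon$-approximation* is a feasible solution of cost at most $(1+\epsilon)C_{opt}$. We take $0<\epsilon\le1$ and $\min\emptyset=\infty$.

As in [13], time is measured in arithmetic operations and comparisons. All numbers that arise have length polynomial in the input size and $1/\epsilon$.

## III. Exact Solution for a Fixed Number of Coins

In this section every level also carries a *price* in coins, which is a positive integer or $\infty$. The price of a partition is the sum of the prices of its levels.

*Lemma 1:* Given an integer $B\ge1$, one can find a feasible partition of price at most $B$, or determine that there is none, in $O(mB)$ time.

*Proof:* For a node $v$ and $0\le k\le B$, let $A_v(k)$ be the least delay of a partition of price at most $k$ of the subtree rooted at $v$. For a link $e=(u,v)$, define $A_e(k)$ in the same way for the branch consisting of $e$ and the subtree rooted at $v$. Every table is nonincreasing in $k$. We compute the tables from the leaves upward.

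At a leaf, $A_v(k)=0$. For a link $e=(u,v)$, considering the level selected on $e$ gives

$$A_e(k)=\min\{\,d+A_v(k-p)\;:\;e\text{ has a level of delay }d\text{ and price }p\le k\,\}.\tag{1}$$

At an internal node $v$, pool the entries of the tables of all links leaving $v$, keeping repetitions. We claim that

$$A_v(k)=\text{the }(k+1)\text{st largest entry in the pool}.\tag{2}$$

Fix a real number $t$, and let $N_e$ be the number of entries of $A_e$ that exceed $t$. Since $A_e$ is nonincreasing, $j\le B$ coins can bring branch $e$ to delay at most $t$ exactly when $j\ge N_e$. The branches share no links, so $A_v(k)\le t$ exactly when $\sum_eN_e\le k$. This says that at most $k$ pooled entries exceed $t$, that is, the right side of (2) is at most $t$. As $t$ was arbitrary, (2) follows.

Rule (1) takes $O(|S_e|B)$ time for link $e$. For (2), merge the sorted tables one at a time and keep the $B+1$ largest entries, which takes $O(B)$ time per link. The total is $O(mB)$.

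The required partition exists exactly when $A_{root}(B)\le D$. To recover it within the same time, start at the root with $B$ coins. A node $v$ with $k$ coins gives $N_e$ of them to each outgoing link $e$, where $t=A_v(k)$. A link buys a level attaining the minimum in (1) and passes the remaining coins down. □

For example, let $B=4$, and let two branches have the tables $(\infty,9,4,4,3)$ and $(\infty,7,6,2,2)$. Their parent has the table $(\infty,\infty,9,7,6)$. The delay $6$ is reached by giving two coins to each branch.

## IV. Approximations

Set

$$q=\lceil n/\epsilon\rceil,\qquad B=q+n,\qquad \Theta=\{\,c/k\;:\;c\text{ is the cost of a level},\ k=1,\dots,B\,\}.$$

*Definition 2:* For a coin value $\theta\ge0$, the price of a level of cost $c$ is

$$p_\theta(c)=\min\{\,k\in\{1,\dots,B\}\;:\;c\le k\theta\,\}.$$

The value $\theta$ is *sufficient* if, at these prices, some feasible solution has price at most $B$.

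Such a solution costs at most $B\theta$. Raising $\theta$ raises no price, so every value above a sufficient value is also sufficient.

*Lemma 2:* If a feasible solution exists, then $\Theta$ contains a sufficient value $\theta\le C_{opt}/q$.

*Proof:* Let $c_1,\dots,c_r$, where $1\le r\le n$, be the costs of the levels in an optimal solution. If $C_{opt}=0$, then $\theta=0$ lies in $\Theta$ and is sufficient, because each of these levels has price $1$. Otherwise put

$$k_i=\left\lfloor\frac{q\,c_i}{C_{opt}}\right\rfloor+1,\qquad\theta=\max_i\frac{c_i}{k_i}.$$

Then $\sum_ik_i\le q+r\le B$, and in particular $\theta\in\Theta$. Since $c_i\le k_i\theta$, we have $p_\theta(c_i)\le k_i$, so $\theta$ is sufficient. Finally, $k_i>qc_i/C_{opt}$ for every $i$, so $\theta\le C_{opt}/q$. □

The complete algorithm appears in Fig. 1.

> **Smallest Coin [SC]** $(\boldsymbol T,\{S_e\},D,\epsilon)$
>
> 1. Sort $\Theta$.
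> 2. Find the least sufficient $\theta^*\in\Theta$ by binary search, testing each value with Lemma 1. If there is none, report that the instance is infeasible.
> 3. Return the partition found for $\theta^*$.

Fig. 1. Algorithm smallest coin.

*Theorem 1:* For the QoS partition problem with discrete cost functions on a path or a multicast tree, Algorithm SC returns an $\epsilon$-approximation, or correctly reports infeasibility, in $O((mn/\epsilon)\log(m/\epsilon))$ time.

*Proof:* If the instance is infeasible, no value is sufficient. Otherwise $\theta^*$ exists and is at most $C_{opt}/q$, by Lemma 2. The returned partition is feasible, and its cost is at most

$$B\theta^*\le\frac{q+n}{q}\,C_{opt}\le(1+\epsilon)C_{opt}.$$

Since $|\Theta|\le mB$, sorting takes $O(mB\log(mB))$ time and the search makes $O(\log(mB))$ tests. Each test, including the computation of the prices, takes $O(mB)$ time. The bound follows from $B=O(n/\epsilon)$ and $n\le m$. □

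Both time bounds of [13] follow. The bound for trees holds because $\log(m/\epsilon)=O((\log m)/\epsilon)$. For the bound on paths, suppose first that $1/\epsilon\le m^n$. Then $\log(m/\epsilon)\le(n+1)\log m$, and SC takes $O(mn^2\log m/\epsilon)$ time. If instead $1/\epsilon>m^n$, trying all of the at most $m^n$ partitions takes only $O(n/\epsilon)$ time.

## V. The QoS Routing Problem

In unicast routing, the path is also to be chosen. Raz and Shavitt obtain an approximation scheme for this problem [13, Theorem 6] by a reduction to [4]. Here it follows from the argument already given.

*Definition 3:* (Unicast QoS routing with discrete cost functions.) We are given a directed graph with $n+1$ nodes, none of them isolated, two distinct nodes $s$ and $z$, and a bound $D$. Each link has a nonempty set of levels, with $m$ levels in all. A feasible solution is a simple path from $s$ to $z$, with one level on each of its links, whose total delay is at most $D$. The goal is to minimize its cost.

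An undirected link is represented by two opposite links.

*Theorem 2:* For unicast QoS routing with discrete cost functions, one can find an $\epsilon$-approximation, or report infeasibility, in $O((mn/\epsilon)\log(m/\epsilon))$ time.

*Proof:* A solution uses between $1$ and $n$ levels, so Lemma 2 holds with the same proof. Only the test of Lemma 1 must be replaced.

Let $A_u(k)$ be the least delay of a walk from $u$ to $z$ of price at most $k$. Then $A_z(k)=0$. For $u\ne z$, the value $A_u(k)$ is the minimum of the right side of (1) over all links $e=(u,v)$. Prices are positive, so these values can be computed in the order $k=0,1,\dots,B$, in $O(mB)$ time.

If $A_s(B)>D$, the coin value is not sufficient. Otherwise, trace a minimizing walk and delete its cycles, which increases neither delay nor price. Since $n<2m$, the proof of Theorem 1 now applies. □

## VI. Monotone Cost Functions

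The schemes of [10] and [3] allow functions with too many levels to list. Our argument also extends to such a setting. Suppose that each link $e$ of the tree has a nonincreasing function $f_e$ from the nonnegative integers to the nonnegative rationals. Its levels are the pairs $(f_e(c),c)$ for all integers $c\ge0$.

*Theorem 3:* Given such functions and the cost $U$ of some feasible partition, one can find an $\epsilon$-approximation with $O((n^3/\epsilon^2)\log(U+2))$ operations and function evaluations.

*Proof:* Run the binary search over the values $j/q$ for $j=0,\dots,U$, without listing them. One of them is $C_{opt}/q$, and it is sufficient by Lemma 2, whose proof does not need the sets of levels to be finite. Hence $\theta^*\le C_{opt}/q$, and the cost bound of Theorem 1 holds.

For a given $\theta$, the least delay that $k$ coins can buy on link $e$ is $f_e(\lfloor k\theta\rfloor)$. To test $\theta$, it is therefore enough to apply Lemma 1 with $B$ levels per link, the $k$th having this delay, cost $\lfloor k\theta\rfloor$, and price $k$. There are $O(\log(U+2))$ tests, each taking $O(nB^2)$ operations and evaluations. □

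## VII. Discussion

The approximation theorem of Raz and Shavitt rests on two counts. At a branching node, the numbers of coins needed by the branches add up. Over a whole solution, paying in whole coins wastes at most one coin per link.

Our aim was a short proof, and we do not claim the best running time. For paths and unicast routing, the two-stage schemes of [11] and [6] avoid the logarithmic factor on the term $mn/\epsilon$. The scheme of [2] for paths runs in nearly linear time for fixed $\epsilon$.

Lemma 2 uses nothing about the network. It applies whenever the cost of a solution is a sum of at most $n$ nonnegative numbers from a given list. Any such problem has a fully polynomial approximation scheme once it has a counterpart of Lemma 1 with running time polynomial in the input size and $B$.
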